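# Halving the Growth Exponent of Linear Cascade Classifiers at Low False Positive Rates

Claude

*Autonomous unpublished manuscript*

***Abstract*—A cascade of linear classifiers with D features in total can label l examples in order l^D ways. A useful detector, however, accepts few negative examples. This paper shows that, for fixed D and arbitrary fixed feature maps, the number of labelings that accept at most s examples is at most l^⌊D/2⌋(s+1)^⌈D/2⌉ times a polylogarithmic factor. For every choice of stage dimensions and D ≤ s ≤ l, suitable feature maps attain both exponents. From this count, uniform bounds on the false positive rate (FP) are derived whose logarithmic term has a coefficient arbitrarily close to ⌊D/2⌋. For the true positive rate (TP), the coefficient is Σ⌊d_j/2⌋, where d_j is the number of features of stage j. Whenever these coefficients are positive, they are optimal in the worst case over feature maps and distributions. The lower order terms depend on D, so the gains concern a fixed architecture and a growing sample.**

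***Index Terms*—Cascade classifier, false positive rate, growth function, statistical learning, upper bound theorem.**

## I. Introduction

A cascade accepts a pattern only if all of its stages do [2]. Ludwig, Nunes, Ribeiro, and Premebida [1] bounded the growth function of this model and used it to bound FP and TP. For $k$ linear stages with $d_1,\dots,d_k$ features and $D=\sum_j d_j$, their Theorem 1 gives order $l^{D+k}$ labelings of $l$ examples. Their FP bound then has width of order $\sqrt{(D+k)\log l/n_n}$, where $n_n$ is the number of negative examples.

Most of these labelings are irrelevant to detection, because they accept a large share of the negatives. This paper counts the relevant ones. Put

$$m=\lfloor D/2\rfloor,\qquad m'=\sum_{j=1}^k\lfloor d_j/2\rfloor. \tag{1}$$

For linear stages with fixed feature maps, and with constants depending on $D$, the contributions are:

1) a bound of order $l^m(s+1)^{D-m}$, up to logarithms, on the number of labelings that accept at most $s$ examples (Theorem 1);
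2) two-sided bounds on FP and TP, uniform over all weights and thresholds, whose logarithmic terms have coefficients arbitrarily close to $m$ and $m'$ (Theorems 2 and 3);
3) feature maps, depending on the stage, for which these exponents and coefficients cannot be lowered (Theorems 4 and 5).

For example, take ten stages with three features each. The exponent of $l$ is 40 in [1] and 30 by classical counting, whereas the correct exponent for a bounded number of false positives is 15. The worst FP among cascades that reject all training negatives is $(15+o(1))\log n_n/n_n$.

Section II reviews earlier work. Section III describes the model and its parameter space, whose vertices are counted in Section IV. Section V derives the bounds, Section VI shows their tightness, and Section VII concludes. The probabilistic lemmas are in the Appendix.

## II. State of the Art

Cover's formula [3], applied to each stage, bounds the full growth function by $O(l^D)$. The Vapnik-Chervonenkis (VC) dimension of intersections of $k$ half-spaces in $\mathbb R^d$ is $O(dk\log k)$ [4], which is tight for $d\ge4$ [5]. Neither result takes the number of accepted examples into account.

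Counts of small subsets are known in geometry as shallow-cell complexity [6]. Two such results are closest to this work. For one stage, Clarkson and Shor [7] deduced the following from McMullen's upper bound theorem [8]: half-spaces cut

$$O\big(l^{\lfloor d/2\rfloor}(s+1)^{\lceil d/2\rceil}\big) \tag{2}$$

subsets of size at most $s$ from $l$ points of $\mathbb R^d$. For stages with one feature each, the exponent $\lfloor k/2\rfloor$ follows from the bound of Boissonnat, Sharir, Tagansky, and Yvinec [9] on unions of congruent axis-parallel cubes. These two bounds have no logarithmic factor and are not improved here. For general cascades, enumerating all stages but one and applying (2) gives only the exponent $D-\lceil d_j/2\rceil$. To my knowledge, the exponent $\lfloor D/2\rfloor$ for general cascades is new.

The proof borrows three ideas: Seidel's observation that at least half of the edges at a vertex point the same way [10], random sampling [7], and the charging of vertices to those one level deeper [9], [11]. The new step, Lemma 1, handles the fact that different stages can take over the rejection of an example, which makes the feasible region nonconvex.

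On the statistical side, the relative deviation bound of [12] has the optimal general form, with an unspecified multiple of the VC dimension as its coefficient. Bounds based on the full growth function, such as [13] and the recent [14], give a coefficient of at least $D$ here. The tightness of such bounds for one half-space is studied in [15], and Rademacher bounds for cascades appear in [16]. The lower bounds below extend the moment-curve construction for one half-space, used for instance in [17].

## III. The Cascade and Its Parameter Space

### A. Cascade Model

Fix measurable feature maps $\phi_j:\mathcal X\to\mathbb R^{d_j}$ with $d_j\ge1$. They may coincide or differ. A cascade accepts $x$ if

$$w_j\cdot\phi_j(x)+b_j>0\quad\text{for all } j=1,\dots,k. \tag{3}$$

Let $N^+(l,s)$ be the maximum, over sets of at most $l$ examples, of the number of accepted subsets of size at most $s$. Define $N^-(l,s)$ in the same way for rejected subsets.

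Logarithms are natural. The letter $C$ denotes constants that depend only on $D$, unless stated otherwise.

### B. Vertices

A *system* of dimension $D=\sum_j d_j$ consists of a finite set $X$ of examples and affine functions $g_{xj}$ on $\mathbb R^{d_j}$, for $x\in X$ and $1\le j\le k$. Here $d_j=0$ is allowed, and constants may also depend on $k$.

The system is *generic* if, in each stage $j$, any $d_j$ or fewer gradients are linearly independent and no $d_j+1$ functions have a common zero. Restricting stage $j$ to the hyperplane $g_{yj}=0$ and deleting $y$ preserves genericity.

For $\theta=(\theta_1,\dots,\theta_k)$, write $g_{xj}(\theta)=g_{xj}(\theta_j)$. An example is *accepted* at $\theta$ if all its functions are positive there. The *level* of $\theta$ is the number of accepted examples. A pair $(x,j)$ is *tight* if $g_{xj}(\theta)=0$.

*Definition 1:* A *vertex* of a generic system is a point with $d_j$ tight pairs in each stage $j$, such that every example $x$ in a tight pair has $g_{xi}(\theta)\ge0$ for all $i$. It is *simple* if no example is tight in two stages, and *multiple* otherwise.

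Let $V_D(n)$ be the largest number of level-0 vertices in a generic system of dimension $D$ with at most $n$ examples.

Keep each of $n$ examples independently with probability $1/(s+2)$. A vertex of level at most $s$ becomes a level-0 vertex if its tight examples are kept and its accepted examples are dropped. This has probability at least $e^{-1}(s+2)^{-D}$. Hence

$$\#\{\text{vertices of level}\le s\}\le e\,(s+2)^D\,\mathbb E\,V_D(W),\qquad W\sim\mathrm{Bin}\big(n,\tfrac1{s+2}\big). \tag{4}$$

## IV. Counting the Vertices

### A. Charging to Level One

Fix a generic system with $D\ge1$, and let $m=\lfloor D/2\rfloor$. For each stage with $d_j\ge1$, choose an objective $c_j\in\mathbb R^{d_j}$ that is not in the span of fewer than $d_j$ gradients of that stage. At a vertex, $c_j$ is a unique linear combination of the tight gradients of stage $j$. The coefficients, called *multipliers*, are nonzero.

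Consider any feasible, bounded linear program with objective $c_j$ whose constraints have gradients from stage $j$. By duality, at least $d_j$ constraints with independent gradients are tight at every optimum. The optimum is therefore unique.

A *marked vertex* is a pair $(\theta,\sigma)$, where $\theta$ is a simple vertex and $\sigma$ is a set of $m$ tight pairs that includes all those with negative multipliers. Let $a_0$ and $a_1$ count the marked vertices of levels 0 and 1.

Choose $H$ larger than $c_j\cdot t$ for every $j$ and every common zero $t$ of $d_j$ functions of stage $j$. Restricting one stage $j$ to $c_j\cdot t=H$ gives a generic system of dimension $D-1$. Let $\mathcal E$ consist of the vertices of level at most 1 of these restricted systems, together with the multiple vertices of level at most 1 of the original system.

*Lemma 1:* $(D-m)\,a_0\le a_1+C|\mathcal E|$.

*Proof:* Let $Y_j(\theta)=\{y: g_{yi}(\theta)>0\text{ for all }i\ne j\}$. This set does not depend on $\theta_j$.

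*Step 1: releasing one example.* There are $(D-m)a_0$ triples $(\theta,\sigma,(x,j))$ in which $(\theta,\sigma)$ is marked of level 0 and $(x,j)\notin\sigma$ is tight. Fix one and put $Y=Y_j(\theta)$. Since $\theta$ is simple, $Y$ contains all examples tight in stage $j$. For $\tau\ge0$, consider the program

$$\max\ c_j\cdot t\quad\text{subject to}\quad
\begin{cases}
g_{yj}(t)=0,&(y,j)\in\sigma,\\
g_{yj}(t)\le0,&y\in Y\setminus\{x\},\\
g_{xj}(t)\le\tau .
\end{cases} \tag{5}$$

The multipliers at $\theta$ show that (5) is bounded and that its solution $\pi(\tau)$ has $\pi(0)=\theta_j$. As the unique solution of a parametric linear program, $\pi$ is continuous.

If (5) without its last constraint has a solution $t^*$, put $\tau^*=g_{xj}(t^*)$. Then $\tau^*>0$, since otherwise $t^*=\theta_j$ would be a zero of $d_j+1$ functions. If there is no solution, put $\tau^*=\infty$, in which case $c_j\cdot\pi(\tau)\to\infty$. For every finite $\tau\in[0,\tau^*]$:

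**(P)** At $\pi(\tau)$, we have $g_{xj}=\tau$. All members of $Y\setminus\{x\}$ are nonpositive in stage $j$, and at least $d_j-1$ of them are tight.

Move stage $j$ along this path while holding the other stages fixed. For $\tau>0$, the only accepted example is $x$. There are three cases.

- **Case A.** An example that is tight in another stage becomes tight in stage $j$. Stop the first time this happens. That example is not in $Y$, so by (P) the point reached is a multiple vertex of level 1.
- **Case B.** Case A does not occur and $\tau^*=\infty$. Stop when $c_j\cdot\pi(\tau)=H$. By (P), this is a level-1 vertex of a restricted system.
- **Case C.** Otherwise, stop at $\tau^*$. The endpoint $\theta'$ is a simple vertex of level 1, and optimality of $t^*$ shows that $(\theta',\sigma)$ is marked.

The endpoint, $j$, and $\sigma$ determine the triple: they determine $x$ and $Y$, and hence $\pi(0)$. All pairs in $\sigma$ remain tight. So Cases A and B account for at most $k2^D|\mathcal E|$ triples.

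In Case C, each $(\theta',\sigma)$ is reached at most once through each stage. It remains to show that at most $C|\mathcal E|$ marked vertices are reached through two different stages.

*Step 2: two paths produce a multiple vertex.* Suppose $(\theta',\sigma)$ is reached through two stages, say 1 and 2. Both paths release the same example $x$, the one accepted at $\theta'$. Reverse and rescale them to obtain $\pi_i:[0,1]\to\mathbb R^{d_i}$ with $\pi_i(0)=\theta'_i$. Put $Y_i=Y_i(\theta')$.

Let $Z$ be the set of examples that are positive at $\theta'$ in all stages other than 1 and 2. For $z\in Z$, let $u_i(z)$ be the first zero of $g_{zi}\circ\pi_i$, or $\infty$ if there is none. Since $u_1(x)=u_2(x)=1$, some $y\in Z$ minimizes $u_1+u_2$ with a finite value. Obtain $\psi$ from $\theta'$ by replacing $\theta'_i$ with $\pi_i(u_i(y))$ for $i=1,2$.

At $\psi$, the tight examples of stage $i$ are $y$ and $d_i-1$ members of $Y_i\setminus\{x,y\}$. This is clear if $u_i(y)=0$. If $u_i(y)>0$, then by (P) some fixed $d_i-1$ members of $Y_i\setminus\{x\}$ are tight along a sequence of times increasing strictly to $u_i(y)$. None of them is $y$, they remain tight in the limit, and genericity excludes any others.

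In particular, if $u_i(y)>0$, no other example has its first zero in stage $i$ at that time. Because $\theta'$ is simple, at least one $u_i(y)$ is positive. By the choice of $y$, every $z\in Z\setminus\{y\}$ therefore has $u_i(z)>u_i(y)$ for some $i$. This gives:

**(S)** For each $z\in Z\setminus\{y\}$, there is $i\in\{1,2\}$ such that $g_{zi}(\theta')$ and $g_{zi}(\psi)$ are nonzero and have the same sign.

Suppose $z\ne y$ is tight in stage 1 at $\psi$. Then $z\in Y_1$ and (S) must hold with $i=2$, so $g_{z2}(\psi)>0$. The same holds with the stages exchanged. Examples tight in the remaining stages stay positive along both paths, because Case A did not occur. Thus $\psi$ is a multiple vertex.

Suppose some $z\ne x$ were accepted at $\psi$. Then (S) holds for it, say with $i=2$, so $z\in Y_1\setminus\{x\}$, contrary to (P). Hence $\psi\in\mathcal E$. Also, $x$ is either equal to $y$ or accepted at $\psi$.

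*Step 3: recovering $\theta'$.* If $u_1(y)=0$, then $\theta'_1=\psi_1$. Otherwise, put

$$Y^*=\{z\in Y_1(\psi):g_{z1}(\psi)\le0\},$$

which contains neither $x$ nor $y$. We claim that $\theta'_1$ maximizes $c_1\cdot t$ subject to $g_{z1}(t)=0$ for $(z,1)\in\sigma$ and $g_{z1}(t)\le0$ for $z\in Y^*$.

For feasibility, let $z\in Y^*$. If (S) holds with $i=1$, then $g_{z1}(\theta')<0$. If it holds with $i=2$, then $z\in Y_1\setminus\{x\}$, so $g_{z1}(\theta')\le0$.

For optimality, let $z$ be tight in stage 1 at $\theta'$. Then $z\in Y_1\setminus\{x,y\}$ and (S) holds with $i=2$. Together with (P), this gives $z\in Y^*$. The multipliers at $\theta'$ now prove the claim.

Stage 2 is symmetric. So $(\theta',\sigma)$ is determined by $\psi$, the two stages, a subset $\sigma$ of the tight pairs of $\psi$, and two bits recording whether $u_i(y)=0$. There are at most $4k^22^D|\mathcal E|$ such choices. ■

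### B. Solving the Recurrence

*Lemma 2:* $V_D(n)\le CF_D(n)$, where $F_D(n)=(n+1)^{\lfloor D/2\rfloor}\log^{\lceil D/2\rceil}(n+3)$.

*Proof:* Use induction on $D$, starting from $V_0\le1$.

At a multiple vertex, choose an example that is tight in at least two stages. Restrict all stages in which it is tight, and delete it. The result is a vertex of the same level in a generic system of dimension at most $D-2$. At most $2^kn$ systems arise in this way. By (4) and induction,

$$|\mathcal E|\le C\big(nF_{D-2}(n)+F_{D-1}(n)\big)\le C(n+1)^m\log^{D-m-1}(n+3), \tag{6}$$

where the first summand is absent if $D=1$.

Let $a(n)$ be the maximum of $a_0$ over generic systems with $n$ examples and over admissible objectives. Delete each example in turn and count the marked level-0 vertices that result. The total is $(n-D)a_0+a_1$, and it is at most $n\,a(n-1)$. Lemma 1 gives

$$(n-m)\,a_0\le n\,a(n-1)+C|\mathcal E|.$$

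For $n>D$, divide by $(n-m)\binom nm=n\binom{n-1}m$ to obtain

$$\frac{a(n)}{\binom nm}\le\frac{a(n-1)}{\binom{n-1}m}+\frac{C\log^{D-m-1}(n+3)}{n}. \tag{7}$$

Summing over $n$ gives $a(n)\le CF_D(n)$.

Negating all objectives negates all multipliers. For one of the two choices, a given simple vertex has at most $m$ negative multipliers and can be marked. So there are at most $2a(n)$ simple level-0 vertices. The multiple ones are covered by (6). ■

## V. VC-Style Analysis at Low Error Rates

*Theorem 1:* For all feature maps and all integers $l\ge1$ and $0\le s\le l$,

$$N^+(l,s)\le C\,l^{m}\left[(s+1)\log\Big(2+\frac l{s+1}\Big)\right]^{D-m}, \tag{8}$$

$$N^-(l,s)\le C\,l^{m'}(s+1)^{D-m'}. \tag{9}$$

*Proof:* Fix the examples, and choose one cascade for each accepted set of size at most $s$. Lower the biases slightly and perturb the weights, so that the labelings are unchanged, no score vanishes, and the first coordinate of each $w_j$ is nonzero. Scale that coordinate to $\pm1$. At the cost of a factor $2^k$, fix these signs. The scores are now affine functions $g_{xj}$ of the remaining $d_j$ parameters.

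For each stage $j$, take a simplex containing all chosen parameters in its interior. Add $d_j+1$ dummy examples whose inequalities $g_{xj}\le0$ define this simplex and whose other functions equal 1. Perturb all coefficients to make the system generic. A small enough perturbation preserves the signs at the chosen parameters and keeps the other dummy functions positive on the perturbed simplices. Let $Q$ be the product of these simplices.

For an accepted set $A$, the set

$$\Theta_A=\{\theta\in Q:\ \min_jg_{xj}(\theta)\ge0\text{ for }x\in A,\ \ \min_jg_{xj}(\theta)\le0\text{ for }x\notin A\}$$

is compact and nonempty. Let $\theta$ maximize $\|\theta\|^2$ on it. Call a tight pair $(x,j)$ essential if $g_{xi}(\theta)\ge0$ for all $i$. Tight dummy pairs are essential.

If stage $j$ had fewer than $d_j$ essential pairs, $\theta_j$ could move slightly in both directions along a line that keeps them tight. The point would stay in $\Theta_A$, contradicting maximality. So $\theta$ is a vertex. Its accepted examples lie in $A$, and the rest of $A$ is tight. Thus its level is at most $s$, and each vertex arises from at most $2^D$ sets $A$.

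Apply (4) and Lemma 2 with $n=l+D+k$. The moments of $W/(1+\mathbb EW)$ up to order $D$ are bounded, so $\mathbb EF_D(W)\le CF_D(\mathbb EW)$. Since $1+\mathbb EW\le Cl/(s+1)$, this proves (8).

A rejected set of size at most $s$ is the union of $k$ sets of size at most $s$, each cut off by a half-space in its own feature space. Multiplying the bounds (2) proves (9). ■

Now let the negative and positive training examples be i.i.d. samples from their class distributions. For $\gamma>0$ and $0<\eta<1$, define

$$\Lambda_\mu(n,r)=\frac1n\left[(\mu+\gamma)\log\frac{n+1}{r+1}+(1+\gamma)\log\frac1\eta+C_{D,\gamma}\right], \tag{10}$$

where $C_{D,\gamma}$ is a sufficiently large constant depending only on $D$ and $\gamma$.

*Theorem 2:* For all fixed feature maps, every distribution of negatives, and every $n_n\ge1$, with probability at least $1-\eta$ all cascades satisfy

$$|FP-FP_{emp}|\le\sqrt{2FP_{emp}\Lambda}+\Lambda,\qquad\Lambda=\Lambda_m(n_n,\,n_nFP_{emp}). \tag{11}$$

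*Proof:* Write $n=n_n$, and let $P$ and $P_n$ be the true and empirical distributions. Fix a small $\beta>0$, and take $\delta\le\beta$ from Lemma 5. For each $\varepsilon\in\{1,\frac12,\frac14,\dots\}$, put

$$L_\varepsilon=(m+2\beta)\log(1/\varepsilon)+\log(1/\eta)+C_2.$$

Choose a maximal family of acceptance regions of probability at most $\varepsilon$ whose pairwise symmetric differences have probability greater than $\delta\varepsilon$. By Lemma 4, it has $O(\varepsilon^{-m-\beta})$ members.

Apply Lemma 3 to each member, and apply Lemma 5, both with $L=L_\varepsilon$. The total failure probability is $O(\eta e^{-C_2}\sum_\varepsilon\varepsilon^\beta)$, which is at most $\eta$ for a large $C_2=C_2(D,\beta)$. Assume that no failure occurs.

For an acceptance region $A$, put $q=P_nA=r/n$ and $\Delta=|PA-q|$. Take the smallest $\varepsilon$ in the list that is at least $\max\{PA,(r+1)/(n+1)\}$. Put $\lambda=L_\varepsilon/n$ and $\xi=\sqrt{\varepsilon\lambda}+\lambda$. Since $\varepsilon\le2(q+\Delta+\lambda)$,

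$$\xi\le\sqrt{2q\lambda}+\Delta+3\lambda. \tag{12}$$

Some member $A'$ of the family has $P(A\triangle A')\le\delta\varepsilon$. Lemma 3 for $A'$ and Lemma 5 for $A\setminus A'$ and $A'\setminus A$ give

$$\Delta\le\sqrt{2\lambda P_nA'}+\lambda+2\beta\xi,\qquad P_nA'\le q+\delta\varepsilon+\beta\xi\le q+\tfrac32\beta(\varepsilon+\lambda).$$

Hence $\Delta\le\sqrt{2q\lambda}+\lambda+\beta'\xi$, where $\beta'=2\beta+\sqrt{3\beta}$. By (12),

$$\Delta\le\omega\big(\sqrt{2q\lambda}+\lambda\big),\qquad\omega=\frac{1+3\beta'}{1-\beta'}.$$

Choose $\beta$ so small that $\beta'<1$, $\omega^2\le1+\gamma$, and $\omega^2(m+2\beta)\le m+\gamma$. Since $1/\varepsilon\le(n+1)/(r+1)$, we have $\omega^2\lambda\le\Lambda$, and (11) follows. ■

*Theorem 3:* For all fixed feature maps, every distribution of positives, and every number $n_p\ge1$ of positive examples, with probability at least $1-\eta$ all cascades satisfy

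$$|TP-TP_{emp}|\le\sqrt{2(1-TP_{emp})\Lambda}+\Lambda,\qquad\Lambda=\Lambda_{m'}\big(n_p,\,n_p(1-TP_{emp})\big). \tag{13}$$

*Proof:* The rejection region has probability $1-TP$. Repeat the proof of Theorem 2 for rejection regions, using the exponent $m'$ in Lemma 4. Lemma 5 applies unchanged, because a difference of rejection regions is also a difference of acceptance regions. ■

Both theorems are uniform in the thresholds. With probability at least $1-2\eta$, they therefore certify every point of an enveloping receiver operating curve in the sense of [1]. If the descriptors or the number of stages are selected from $J$ configurations fixed in advance, replace $\eta$ by $\eta/J$.

## VI. Worst-Case Cascades

### A. Growth Function

Let the domain be a disjoint union of unit intervals, called blocks. A stage with $d$ features serves $\lfloor d/2\rfloor$ blocks of its own, plus one extra block if $d$ is odd. Map the served blocks affinely onto disjoint subintervals of $[0,1]$, with the extra block leftmost, and call the resulting coordinate $t$.

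Use the features $(t,\dots,t^d)$ on served blocks and $(0,\dots,0,-2)$ elsewhere. For $0\le z_1\le\dots\le z_d\le1$, take as weights and bias the coefficients of

$$f(t)=-\prod_{i=1}^d(t-z_i). \tag{14}$$

By the choice of the roots, the stage accepts any prescribed open interval in each of its own blocks and any initial segment of the extra block. It accepts all other blocks, where its score is $f(0)+2>0$.

*Construction I.* Pair up the stages of odd dimension. The two stages of a pair share their extra block and parametrize it in opposite directions, so together they accept an arbitrary interval of it. The cascade can then accept independently chosen intervals in $m$ blocks, and an initial segment in each of $D-2m$ further blocks.

*Construction II.* Share no blocks, use $-f$, and give unserved blocks the features $(0,\dots,0,2)$. The cascade can then reject exactly a union of independently chosen closed intervals in $m'$ blocks and initial segments in $D-2m'$ further blocks.

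*Theorem 4:* For all $d_1,\dots,d_k\ge1$ and $D\le s\le l$, Construction I has $N^+(l,s)\ge l^ms^{D-m}/C$, and Construction II has $N^-(l,s)\ge l^{m'}s^{D-m'}/C$.

*Proof:* There are at most $D$ blocks. Put $g=\lfloor l/D\rfloor$ examples in the interior of each, and let $u=\lfloor s/D\rfloor$, so that $1\le u\le g$. A block has at least $gu/2$ nonempty runs of at most $u$ consecutive examples, and $u$ such runs are initial. Multiplying over the blocks proves both bounds. ■

### B. False Positive and True Positive Rates

*Theorem 5:* Suppose $m\ge1$ and fix $0<\kappa<1$. In Construction I, draw $n$ negatives uniformly from the $m$ interval blocks. Each of the following holds with probability tending to 1 as $n\to\infty$.

1) Some cascade has $FP_{emp}=0$ and $FP\ge(1-\kappa)\,m\log n/n$.
2) If the integers $r=r(n)$ satisfy $r/\log n\to\infty$ and $r/n\to0$, some cascade has $r-m<nFP_{emp}\le r$ and
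$$FP-FP_{emp}\ge(1-\kappa)\frac{\sqrt{2mr\log(n/r)}}{n}.$$

If $m'\ge1$, the same statements hold for positives in Construction II, with $m'$ in place of $m$ and $1-TP$ in place of $FP$.

*Proof:* Lay the $m$ blocks end to end as $[0,1]$. The sample spacings are distributed as $E_i/S$, where $E_1,\dots,E_{n+1}$ are independent standard exponentials and their sum is $S=n+O_P(\sqrt n)$. With probability tending to 1, the order statistics indexed by the middle half of $[(i-1)n/m,\,in/m]$ lie in block $i$, for every $i$.

Let $a=\lfloor r/m\rfloor+1$, with $r=0$ in part 1. Divide each index range into $\Theta(n/a)$ disjoint runs of $a$ spacings. A run spans an open interval that contains $a-1$ examples and has length $\Gamma/S$. The variables $\Gamma$ are independent sums of $a$ exponentials. Let the cascade accept the longest such interval in each block.

In part 1, the largest $\Gamma$ in each block exceeds $(1-\kappa/2)\log n$ with probability tending to 1, which proves the claim.

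In part 2, put $v=(1-\kappa/2)\sqrt{2\log(n/r)}$. Then $v\to\infty$ and $v=o(\sqrt a)$, so the moderate deviation theorem [18, Th. 3.7.1] gives

$$\Pr\{\Gamma\ge a+v\sqrt a\}=e^{-(1+o(1))v^2/2}=(r/n)^{(1-\kappa/2)^2+o(1)}.$$

Each block has $\Theta(n/r)$ runs, so it contains such a run with probability tending to 1. It follows that $nFP\ge r+v\sqrt{mr}-O_P(r/\sqrt n)$. The last term is $o_P(\sqrt r)$, and $nFP_{emp}=m\lfloor r/m\rfloor$. This proves part 2.

For Construction II, reject slightly smaller closed intervals. ■

Thus the leading constants of both the linear term and the square-root term in (11) and (13) are optimal when $m\ge1$ and $m'\ge1$, respectively.

## VII. Conclusion

For linear cascades, the labelings with few false positives have worst-case growth exponent $\lfloor D/2\rfloor$, however the $D$ features are divided among the stages. The labelings with few missed detections have exponent $\sum_j\lfloor d_j/2\rfloor$. These numbers are also the optimal leading coefficients in the FP and TP bounds.

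Two questions remain open. The first is whether the logarithm in (8) can be removed, which would not change those coefficients. The second is how far the dependence of the constants on $D$ can be reduced. The present constants grow quickly, and no numerical gain is claimed for high-dimensional descriptors at practical sample sizes.

## Appendix

This appendix supplies the probabilistic tools for Theorems 2 and 3. Throughout, $P_n$ is the empirical distribution of $n$ independent draws from $P$.

*Lemma 3:* For a fixed set $A$ and $\lambda=L/n>0$, with probability at least $1-2e^{-L}$,
$$|PA-P_nA|\le\sqrt{2\lambda P_nA}+\lambda.$$

*Proof:* Put $p=PA$ and $q=P_nA$. Chernoff's bound gives $q\log(q/p)-q+p\le\lambda$ with the stated probability. This settles the case $q=0$. Otherwise write $p=q(1+u)$, so that $u-\log(1+u)\le\lambda/q$.

For $u\le0$, the left side is at least $u^2/2$. For $u>0$, write $u=y+y^2/2$ with $y>0$. Then $\log(1+u)\le y$, so $y^2/2\le\lambda/q$. In both cases $q|u|\le\sqrt{2q\lambda}+\lambda$. ■

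The next lemma is a weak form of the shallow packing lemma [19], proved by Dudley's sampling argument [20].

*Lemma 4:* Let $0<\beta,\delta<1$ and $0<\varepsilon\le1$. Suppose $M$ acceptance regions each have probability at most $\varepsilon$, and their pairwise symmetric differences have probability greater than $\delta\varepsilon$. Then $M\le C_{D,\beta,\delta}\,\varepsilon^{-m-\beta}$. The same holds for rejection regions with $m'$ in place of $m$.

*Proof:* Assume $M\ge2$, and draw $l=\lceil(2\log M+1)/(\delta\varepsilon)\rceil$ points. The probability that two regions agree on all of them is at most $1/(2e)$. By Markov's inequality, applied twice, with probability at least $1/2$ at least half of the regions contain at most $4\varepsilon l$ points.

Hence $M\le2N^+(l,s)$, where $s=\min\{l,\lfloor4\varepsilon l\rfloor\}$. Here $l/(s+1)\le1/\varepsilon$ and $s+1=O(\delta^{-1}\log M)$. By (8),

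$$M\le C\varepsilon^{-m}\big[\delta^{-1}\log(2+1/\varepsilon)\log M\big]^D,$$

which implies the claim. For rejection regions, use (9). ■

Let $\mathcal B$ be the class of differences of two acceptance regions. It has $O(l^{2D})$ traces on $l$ points, so its VC dimension is at most some $h=h(D)$.

We use the following theorem of Li, Long, and Srinivasan [12], also stated in [21, Th. 2.11]. There is an absolute constant $c$ such that, if $0<\alpha<1$, $0<\nu\le1/2$, and $n\ge c\,(h\log(1/\nu)+L)/(\alpha^2\nu)$, then with probability at least $1-e^{-L}$ all $B\in\mathcal B$ satisfy
$$|PB-P_nB|\le\alpha(PB+P_nB+\nu).$$

Suppose $0<\rho\le1/2$ and $L\ge\max\{1,\beta\log(1/\rho)\}$. Take $L_1=c(1+h/\beta)L$, $\nu=\max\{\rho,4L_1/n\}$, and $\alpha=\sqrt{L_1/(n\nu)}\le1/2$. The theorem bounds the deviation by $6\alpha\nu$ whenever $PB\le\rho$. So, with probability at least $1-e^{-L}$,

$$\sup_{B\in\mathcal B,\ PB\le\rho}|PB-P_nB|\le C_1\big(\sqrt{\rho L/n}+L/n\big), \tag{15}$$

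where $C_1=C_1(D,\beta)\ge1$. If $\nu>1/2$, then (15) holds trivially for large $C_1$.

*Lemma 5:* For $0<\beta<1$, there are $\delta\in(0,\beta]$ and $L_0$, depending only on $D$ and $\beta$, with the following property. If $0<\varepsilon\le1$ and $L\ge\beta\log(1/\varepsilon)+L_0$, then with probability at least $1-2e^{-L}$,

$$\sup_{B\in\mathcal B,\ PB\le\delta\varepsilon}|PB-P_nB|\le\beta\big(\sqrt{\varepsilon L/n}+L/n\big).$$

*Proof:* Put $K=(2C_1/\beta)^2$. Choose an integer $R\ge1/\beta$ with
$$\big(3eC_1/(\beta R)\big)^\beta\le e^{-1-2h/\beta}.$$
Set $\delta=1/(RK)$ and require $L_0\ge\log(1/\delta)$. If $n\varepsilon\ge KL$, the claim follows from (15) with $\rho=\delta\varepsilon$.

Suppose $n\varepsilon<KL$. The sets in question have $PB\le L/(Rn)\le\beta L/n$, so it suffices to show that $nP_nB\le\beta L$.

Generate the sample by drawing $Rn$ points and keeping a uniformly random set of $n$ indices. By (15), except with probability $e^{-L}$, each of the sets contains at most $3C_1L$ of the $Rn$ points. A fixed set of that many indices has at least $\lceil\beta L\rceil$ of them kept with probability at most $(3eC_1/(\beta R))^{\beta L}$.

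There are at most $(Rn+1)^h$ traces. Since $n<KLe^{L/\beta}$, this number is at most $e^{2hL/\beta}$ when $L_0$ is large. By the choice of $R$, the union bound adds a failure probability of at most $e^{-L}$. ■
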